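# A Sharp Threshold for Token Identifiability in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Reading attention weights as relations between words presumes that a contextual embedding still determines its input token. We determine when this holds in every context. We study Transformers with residual connections, normalization and nonlinear feed-forward sublayers, in which the attention is arbitrary and all other weights are random. For width $d$, $H$ heads, $L$ layers and $N$ words, the answer depends on one number $\rho\asymp\sqrt{H^L\log N/d}$. Below an explicit critical value, a single Lipschitz map recovers every token of every sentence, at any length and under any attention. Above it, any two words can receive the same embedding. For $\rho>1$, the context can turn any word into a prescribed vector. For sentences of length at most $n$, the transition occurs when $\min(n,H^{L-1})$ is of the order of the head dimension divided by $\log d$. The same number $\rho$ governs the approximate identifiability of attention weights. Finally, we show that tokens can remain identifiable while their share of gradient attribution falls to order $\sqrt{\log N/d}$.

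## 1 Introduction

A contextual embedding is *identifiable* if the input token at its position can be recovered from it. Brunner et al. (2020) introduced this notion and pointed out that much interpretability work depends on it. An attention weight between two hidden positions relates two words only if those positions still stand for the words. Having no proof that a recovering map exists, they trained one, and it recovered 93% of the tokens in the last layer of BERT. Yet their gradient attribution credited a token with only about a tenth of its own embedding. They left the relation between these findings open. Separately, they showed that a head's output does not determine its attention weights once the sequence is longer than the head dimension $d_v$.

We settle the existence of the recovering map for wide Transformers of fixed depth with random value, output and feed-forward weights. Our guarantees hold simultaneously for all sentences and all attention weights. They therefore cover query and key matrices that were trained, or chosen adversarially, with knowledge of the other weights.

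In Section 3 we prove a sharp threshold for token identifiability, including its constant. On one side, embeddings of different words stay a constant distance apart. On the other they can coincide, so no decoder exists. We also compute exactly how far the context can turn an embedding towards a prescribed direction. In sufficiently deep models the critical sentence length has order $d_v/\log d$. Thus the head dimension limits the identifiability of tokens as well as that of attention.

In Section 4 we return to attention. Far below the threshold, the head output determines the weight on each unrepeated word up to a vanishing error, at every length. Far above it, the output cannot distinguish weight one from weight zero.

In Section 5 we compute Hidden Token Attribution for the attention patterns that attain the threshold. Identity is lost only when the token's own share has order $\sqrt{\log N/d}$, so almost complete mixing is compatible with perfect recovery.

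## 2 Background on Transformers

The vocabulary consists of unit vectors $x_1,\dots,x_N\in\mathbb R^d$. A sentence $(t_1,\dots,t_n)$ has input embeddings $e_i^0=x_{t_i}$. Write $\nu(v)=v/|v|$ for RMS normalization and $d_v=d/H$. Layer $l$ computes

$$
z_i^l=\alpha\,O\Big[V_h\sum_jA^{l,h}_{ij}e_j^{l-1}\Big]_{h=1}^H,\qquad y_i^l=\nu(e_i^{l-1}+z_i^l),\qquad e_i^l=\nu(\Psi(y_i^l)),
$$

where brackets denote concatenation and

$$\Psi(y)=y+\beta\,U\phi(Wy)/\sqrt m .$$

Each layer has its own weights, and all weights are independent. The matrices $V_h\in\mathbb R^{d_v\times d}$ and $U\in\mathbb R^{d\times m}$ have $\mathcal N(0,1/d)$ entries, $W\in\mathbb R^{m\times d}$ has $\mathcal N(0,1)$ entries, and $O$ is a uniformly random orthogonal matrix. We assume that $\phi$ and $\phi'$ are Lipschitz and that $\mathbb E\phi(\xi)=0$ for $\xi\sim\mathcal N(0,1)$. Examples are tanh, and GELU with its mean subtracted.

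A *configuration* is a sentence together with any row-stochastic matrices $A^{l,h}$ for which no zero vector is normalized. This includes every softmax attention, mask and positional bias. We read the embedding $y_i^L$, since the last feed-forward sublayer cannot restore an identity that has been lost.

**Asymptotics.** We fix $L\ge2$, $\alpha>0$, $\beta\ge0$, $\phi$ and a small $c_0>0$, and let $d\to\infty$ with

$$d\le N\le d^{1/c_0},\qquad d^{c_0}\le H\le d^{1-c_0},\qquad d\le m\le d/c_0 .$$

We assume that $\max_{s\ne t}|\langle x_s,x_t\rangle|\to0$ and that any $d$ words are linearly independent. A random vocabulary has both properties with high probability (w.h.p.), meaning with probability tending to one. Constants $c,C$ depend only on the fixed parameters, and $o(1)$ terms are uniform over the variables quantified. When analysing a layer, we condition on the earlier layers and on the estimates already proved for them.

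**Constants of the architecture.** Let

$$\tau^2=1+\beta^2\mathbb E\phi(\xi)^2,\qquad \chi=\frac{1+\beta^2\mathbb E\phi'(\xi)^2}{\tau^2},\qquad f(q)=\frac{q+\beta^2\mathbb E\phi(\xi)\phi(\xi')}{\tau^2},$$

where $\xi,\xi'$ are standard Gaussians with correlation $q$. By the Hermite expansion, $f$ is a power series with nonnegative coefficients, and $f(0)=0$, $f(1)=1$, $f'(1)=\chi$. In particular, $|f(q)|\le f(|q|)$ and $1-f(q)\le\chi(1-q)$.

**Gaussian width.** For a set $T$, put $\operatorname{rad}T=\sup_{x\in T}|x|$ and $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. Appendix A states the classical facts (G1)–(G5) and the elementary estimates (P1)–(P3) used below.

## 3 Token Identifiability

Define $q_0=0$ and $q_l=f\big((q_{l-1}+\alpha^2)/(1+\alpha^2)\big)$, so that $q_l<1$. Set

$$
\rho_d=\alpha^L\chi^{(L-1)/2}\sqrt{\frac{2H^L\log N}{d}},\qquad \rho_c=\sqrt{\frac{1-q_{L-1}}2}.
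$$

**Theorem 1.** *Suppose $\rho_d\to\rho\in[0,\infty)$. Each of the following holds w.h.p.*

*(a) If $\rho<\rho_c$, embeddings $y^L$ of different words, taken from any two configurations, are at least a constant distance apart. Hence one $O(1)$-Lipschitz map sends $y_i^L$ to $x_{t_i}$ in every configuration. If $\rho=0$, then $x_{t_i}$ is simply the word nearest to $y_i^L$.*

*(b) If $\rho>\rho_c$, then for every two words there is a configuration in which their embeddings $y^L$ are equal. For each fixed $\varepsilon>0$, they can also be brought within distance $\varepsilon$ in a sentence of length $O(H^L)$, in either of two ways:*

- *by choosing only the words, with attention matrices fixed in advance;*
- *by choosing the words and the query and key matrices of ordinary softmax heads with key dimension $O(1)$.*

*(c) Fix in advance a unit vector $u$ with $\max_t|\langle u,x_t\rangle|\to0$. For every word, the supremum of $\langle u,y^L\rangle$ over its embeddings is $\min(\rho,1)+o(1)$. If $\rho>1$, then $y^L=u$ is attained.*

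The reason is as follows. A head averages, and averaging does not increase Gaussian width, so the length of the sentence drops out. However, each head chooses its average separately, and this multiplies the width by $\sqrt H$ in each layer. After $L$ layers, the context can add a vector of length $\rho$ in a typical direction. Meanwhile, different words enter the last layer at distance at least $2\rho_c$. They can meet when each can be moved halfway.

### 3.1 The effect of one layer

Call a set *thin* if its radius is $O(1)$ and its width is $o(\sqrt d)$. By (G3), a thin set has $\varepsilon$-nets of size $e^{o(d)}$. Sums and unions of two thin sets are thin, as are bounded Lipschitz images.

Let $R_l,K_l,Y_l$ be the sets of all $e_i^l,z_i^l,y_i^l$. Define the *reach* of layer $l$ by

$$r_l=\sup_{|p|=1}\mathbb E\sup_{z\in K_l}\langle p,z\rangle,$$

where the expectation is over the value matrices of that layer. This subsection applies equally if all sets are restricted to sentences of length at most $n$. We will use the identity

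$$|v-v'|^2=|v||v'|\,|\nu(v)-\nu(v')|^2+(|v|-|v'|)^2. \tag{1}$$

**Lemma 1.** *Suppose $r_l=O(1)$. Let $P$ be a thin set of unit vectors that does not depend on layer $l$. Then w.h.p.:*

*(i) $\operatorname{rad}K_l\le2r_l+4\alpha$, and $|\langle p,z\rangle|\le r_l+o(1)$ for all $p\in P$, $z\in K_l$.*

*(ii) If $r_l=o(1)$ and $R_{l-1}$ is thin, then $Y_l$ and $R_l$ are thin. Moreover, for all $e\in R_{l-1}$, $z\in K_l$, $y,y'\in Y_l$ and $p\in P$,*

$$|e+z|^2=1+|z|^2+o(1),\qquad|\Psi y|=\tau+o(1),$$

$$\langle\nu\Psi y,\nu\Psi y'\rangle=f(\langle y,y'\rangle)+o(1),\qquad\langle p,\nu\Psi y\rangle=\langle p,y\rangle/\tau+o(1).$$

*Proof.* The averages entering the heads lie in the unit ball, and the set of possible averages does not depend on the $V_h$. For fixed $p$, the quantity $\sup_z\langle p,z\rangle$ is therefore $\alpha/\sqrt d$-Lipschitz in the entries of the matrices $\sqrt d\,V_h$. By (G2), it exceeds $r_l+t$ with probability at most $e^{-t^2d/2\alpha^2}$. Taking $t=2\alpha$ on a $1/2$-net of the sphere with at most $5^d$ points bounds the radius. Taking $t=\varepsilon$ on an $\varepsilon$-net of $P\cup(-P)$ completes (i).

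For (ii), we have $\mathbb Ew(K_l)\le r_l\sqrt d$, so $K_l$ is thin w.h.p. Part (i) with $P=R_{l-1}$ gives the first identity. By (1), $\nu$ is then $(1+o(1))$-Lipschitz on $R_{l-1}+K_l$, so $Y_l$ is thin. The other identities hold on nets by (P2) and (P3). They extend to all points because $\Psi$ is $C$-Lipschitz. Finally, $R_l$ is a Lipschitz image of $Y_l$. ∎

Call a layer *quiet* if the hypotheses of (ii) hold. Suppose layers $1,\dots,l$ are quiet, and let $P$ consist of the vocabulary and the vector $u$. Induction gives

$$\langle p,e_i^l\rangle=\lambda_i\langle p,x_{t_i}\rangle+o(1)\quad\text{for all }p\in P, \tag{2}$$

where $\lambda_i\in[c,2]$ depends on the configuration but not on $p$. The same statement holds for $y_i^l$. In particular, the word nearest to $y_i^l$ is $x_{t_i}$.

### 3.2 Upper bound for the width

Using the Lipschitz constant of $\Psi$ would lose a constant factor in each layer. The following lemma, proved in Appendix B, avoids this loss.

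**Lemma 2.** *Let $T$ be a subset of the unit sphere, independent of $U,W$, with $w(T)\le\bar w$. If $\bar w\to\infty$ and $\bar w^2=O(d^{1-c_0})$, then w.h.p. $w(\Psi(T))\le(\tau\sqrt\chi+o(1))\bar w$.*

Put $w_l=(\alpha^2\chi H)^{l/2}\sqrt{2\log N}$. Then $\alpha w_{L-1}/\sqrt{d_v}=\rho_d$, so $w_l^2=O(d_v)$ for $l<L$. We claim that w.h.p.

$$w(R_l)\le(1+o(1))w_l\qquad(0\le l<L). \tag{3}$$

For $l=0$, this is the bound on the maximum of $N$ Gaussians. For $l\ge1$,

$$K_l\subseteq\alpha O\prod_hV_h\operatorname{conv}R_{l-1}.$$

If $p_h$ denotes the $h$-th block of $O^\top p$, this gives

$$r_l\le\sup_{|p|=1}\frac{\alpha}{\sqrt d}\sum_h|p_h|\,w(R_{l-1})\le\frac{\alpha\,w(R_{l-1})}{\sqrt{d_v}}. \tag{4}$$

Suppose (3) holds for $l-1$, with $l<L$. Then $r_l=O(H^{-1/2})$, so layer $l$ is quiet.

For a set $T$ in the unit ball and a $k\times d$ matrix $V$ with $\mathcal N(0,1/d)$ entries,

$$\mathbb E\,w(VT)=\frac{\mathbb E|g_k|}{\sqrt d}\,w(T),\qquad g_k\sim\mathcal N(0,I_k), \tag{5}$$

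and $w(VT)$ is $d^{-1/2}$-Lipschitz in $\sqrt d\,V$. Summing over the heads and using (G2) gives $w(K_l)\le(1+o(1))\alpha\sqrt H\,w_{l-1}$. The residual adds $w(R_{l-1})$, which is of lower order. By Lemma 1, identity (1) and (G1), the two normalizations multiply the width by at most $1+o(1)$ and $1/\tau+o(1)$. Lemma 2 contributes the factor $\tau\sqrt\chi+o(1)$. This proves (3).

Consequently, all layers before $L$ are quiet, and (4) gives

$$r_L\le\rho+o(1). \tag{6}$$

### 3.3 Separation below the threshold

We first show that embeddings of different words satisfy

$$|\langle e,e'\rangle|\le q_l+o(1)\qquad(e,e'\in R_l,\ l<L). \tag{7}$$

This holds for $l=0$. For $1\le l<L$ we have $w(R_{l-1})=o(\sqrt{d_v})$. Apply (G4c) with $t=\log d$ to get $|V_he|\le(1+o(1))/\sqrt H$ for all heads and all $e\in R_{l-1}$. Thus $\operatorname{rad}K_l\le\alpha+o(1)$. By Lemma 1 and the inequality $(1+a^2)(1+b^2)\ge(1+ab)^2$,

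$$|\langle y,y'\rangle|\le\frac{q_{l-1}+|z||z'|}{1+|z||z'|}+o(1)\le\frac{q_{l-1}+\alpha^2}{1+\alpha^2}+o(1).$$

Applying $f$ gives (7).

*Proof of Theorem 1(a).* Let $e,e'\in R_{L-1}$ belong to different words, and put $p=\nu(e-e')$. By (7), $|e-e'|\ge2\rho_c-o(1)$. The set of all such $p$ is therefore thin, and

$$\langle p,e\rangle=-\langle p,e'\rangle=|e-e'|/2 .$$

For any $z,z'\in K_L$, Lemma 1(i) and (6) give

$$\langle p,e+z\rangle\ge\rho_c-\rho-o(1),\qquad\langle p,e'+z'\rangle\le-(\rho_c-\rho)+o(1).$$

Both vectors have bounded norm, so their normalizations are at distance at least $c(\rho_c-\rho)$. The map $y_i^L\mapsto x_{t_i}$ is thus well defined and Lipschitz. It extends to $\mathbb R^d$ by Kirszbraun's theorem. If $\rho=0$, layer $L$ is quiet too, and (2) applies. ∎

*Upper bound in Theorem 1(c).* Let $\rho<1$. By (2), $\langle u,e\rangle=o(1)$ for $e\in R_{L-1}$. Hence the vectors

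$$p=\sqrt{1-\rho^2}\,u-\rho e,\qquad p'=\rho u+\sqrt{1-\rho^2}\,e$$

have norm $1+o(1)$ and range over thin sets. Lemma 1(i) gives $\langle p,e+z\rangle\le o(1)$ and $|e+z|\ge1-\rho-o(1)$. Since $u=\sqrt{1-\rho^2}\,p+\rho p'$, we obtain $\langle u,\nu(e+z)\rangle\le\rho+o(1)$. ∎

### 3.4 Lower bound for the width

To attain (3), we average over $k$ positions whose contexts vary separately. Averaging preserves width and shrinks the radius by about $\sqrt k$. On such a small set, the next layer acts almost linearly and realizes the full factor $\sqrt\chi$. We give the construction in a form that also covers short sentences.

Divide the heads of layer $l$ into *blocks* of $h_l$ heads, the last possibly smaller, and put $G_l=H/h_l$. Heads in one block will attend identically. The stacked value matrix $V_b$ of block $b$ has $d_b$ rows, where $d_v\le d_b\le d/G_l$. Consequently,

$$\sum_b\sqrt{d_b/d}\ge\sqrt{G_l}. \tag{8}$$

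Choose a pool of $N'\le N/6$ words, containing disjoint sets $D_1,\dots,D_k$ of size $\lfloor N'/k\rfloor$. Define a tree of positions recursively.

- A *unit of level $0$* consists of $k$ leaves, which are also its outputs. The word at leaf $a$ ranges freely over $D_a$.
- A *unit of level $l$*, for $1\le l<L$, has $k$ output positions. Each has a separate unit of level $l-1$ for every block of layer $l$. In that layer, the block attends uniformly to the outputs of its unit.
- A *root* has $M$ separate units of level $L-1$ for every block of layer $L$. The block attends uniformly to their $kM$ outputs.

In all other cases, a position attends to itself. Positions other than leaves and roots carry fixed, distinct words outside the pool. For a unit of level $l$, let $S$ be the set of values taken by the average of $e^l$ over its outputs as the leaf words vary. Write $B(r)$ for the centered ball of radius $r$.

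**Lemma 3.** *Suppose $N'\to\infty$, $G_L\to\infty$, and*

$$\alpha^L\chi^{(L-1)/2}\sqrt{2G_1\cdots G_L\log N'/d}\longrightarrow\tilde\rho\in(0,\infty).$$

*For every $\varepsilon\in(0,\tilde\rho)$ there is a $k$ with the following property. For every fixed $M$, w.h.p. each unit attached to a block $b$ of the root satisfies*

$$B\big((\tilde\rho-\varepsilon)/\sqrt{G_L}\big)\subseteq\operatorname{conv}(\alpha V_bS)\subseteq B\big(C_k/\sqrt{G_L}\big).$$

*Proof.* The tree has $O(G_1\cdots G_L)=o(d)$ positions. A unit of level $l<L$ satisfies

$$\log|S|\le C_kG_1\cdots G_l\log N'\le C_kd/G_L=o(d). \tag{9}$$

The same bound holds for the logarithm of its number of leaf assignments. We may therefore apply (P1)–(P3) to all the vectors and pairs that occur.

Let $\eta_k$ denote constants that tend to zero as $k\to\infty$. We prove by induction that every unit of level $l<L$ satisfies

$$\operatorname{rad}S\le C/\sqrt k,\qquad w(S)\ge(1-\eta_k)(\alpha^2\chi)^{l/2}\sqrt{2G_1\cdots G_l\log N'}. \tag{10}$$

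At level zero, $S=k^{-1}(D_1+\dots+D_k)$. Near orthogonality gives the radius bound. Comparison with independent Gaussians, using (G1), gives the width bound.

Now consider an output position of a level-$l$ unit. It has attended only to itself before layer $l$, so its incoming state $p$ does not depend on the leaves. By (P1)–(P3) and $f(0)=0$, such states have inner products $o(1)$ for distinct words. The update at this position ranges over

$$Z=\alpha O\prod_bV_bS_b,$$

where the $S_b$ come from its subunits.

For a fixed leaf assignment, $|z|^2$ is stochastically dominated by $\alpha^2(\max_b\operatorname{rad}S_b)^2|g_d|^2/d$. A union bound gives $\operatorname{rad}Z\le C/\sqrt k$. By (5), (8) and (G2), with failure probability at most $e^{-d_v/2}$,

$$w(Z)\ge(1-o(1))\,\alpha\sqrt{G_l}\,\min_bw(S_b).$$

Identity (1) and (G1) imply that a set $T$ of nonzero vectors of norm at most $\lambda$ satisfies

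$$w(\nu(T))\ge w(T)/\lambda-1. \tag{11}$$

Indeed, compare $\langle g,v\rangle$ with $\lambda\langle g,\nu(v)\rangle+\xi|v|$. Thus $Y=\nu(p+Z)$ has width at least $(1-\eta_k)w(Z)$, and it lies within $C/\sqrt k$ of $p$.

Since $(1-f(q))/(1-q)\to\chi$ as $q\to1$, (P3) gives

$$|\Psi y-\Psi y'|\ge(1-\eta_k)\tau\sqrt\chi\,|y-y'|\qquad(y,y'\in Y).$$

Apply (G1), and then (11) with $\lambda=\tau+o(1)$. The set $\nu\Psi(Y)$ has width at least $(1-\eta_k)\sqrt\chi\,w(Z)$ and lies within $C/\sqrt k$ of $\nu\Psi(p)$. The set $S$ is the Minkowski average of $k$ such sets, whose centers are nearly orthogonal. This proves (10).

Finally, by (G4b) and (G2), the support function of $V_bS$ equals

$$\big(w(S)\pm C\sqrt{d_b}\operatorname{rad}S\big)/\sqrt d$$

in every unit direction, with failure probability at most $e^{-d_v/2}$. For large $k$, (10) gives the inner ball. The bound $w(S)\le\sqrt{2\log|S|}$ and (9) give the outer ball. ∎

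**Lemma 4.** *In the setting of Lemma 3, consider polynomially many vectors $z$ of norm at most $\tilde\rho-2\varepsilon$ that do not depend on layer $L$. W.h.p., each of them is:*

*(i) exactly the layer-$L$ update of the root in some enlarged configuration;*

*(ii) within $C_k/\sqrt M$ of the root's update in the tree, for some choice of leaf words.*

*Neither choice changes the incoming state of the root.*

*Proof.* The matrix $O$ is uniform and $d_v\gg\log d$. Hence w.h.p. every block of every $O^\top z$ has norm at most $(1+o(1))|z|/\sqrt{G_L}$. By Lemma 3, it is a convex combination of points of $\alpha V_bS$, for each unit attached to that block.

For (i), include a copy of the unit for every leaf assignment, and let the block attend according to this convex combination.

For (ii), we use Maurey's sampling argument. Independently in each of the $M$ units of each block, sample a leaf assignment according to its convex combination. The update has mean $z$ and mean squared error at most $\lceil G_L\rceil C_k^2/(MG_L)$. Some assignment does at least as well. ∎

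### 3.5 Collisions above the threshold

Take $G_l=H$ for all $l$ and $N'=\lfloor N/6\rfloor$, so that $\tilde\rho=\rho$. Carry out the construction in each of three disjoint thirds of the vocabulary. For any two words, one of the three constructions uses neither.

*Proof of Theorem 1(b).* Place words $s$ and $t$ at two roots with separate units. Before layer $L$, let both roots attend only to the root carrying $s$. They then receive the same update in each of these layers. By (P1)–(P3), their incoming states at layer $L$ satisfy

$$\langle e_s,e_t\rangle=q_{L-1}+o(1),$$

simultaneously for all pairs. The vectors $\pm(e_t-e_s)/2$ therefore have norm $\rho_c+o(1)$. Since $\rho_c<\rho$, Lemma 4(i) moves both roots exactly to their midpoint.

The midpoint has norm at least $1/\sqrt2-o(1)$. Thus Lemma 4(ii), with $M$ large, brings the normalized embeddings within any prescribed $\varepsilon$. This uses $O(H^L)$ positions and an attention pattern that depends on neither the weights nor the words.

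It remains to realize this pattern with queries and keys. Merge leaves that carry the same word. The roots are unaffected, all words are now distinct, and the length is $o(d)$. Each attention row is uniform on a set $J_i$ of at most $kM$ positions.

For every such sentence and pattern, the embeddings in each layer are almost surely linearly independent. To see this, suppose the inputs to a sublayer are independent. Some maximal minor of its unnormalized outputs is a polynomial in $V$, or in $U$, that is nonzero at the zero matrix. It is therefore almost surely nonzero. There are only finitely many sentences and patterns to consider.

Replace each row by the softmax of the logits

$$-\gamma\prod_{j'\in J_i}(j-j')^2 .$$

As $\gamma\to\infty$, the attention weights and the embeddings converge to those above. The embeddings therefore remain independent for large $\gamma$. These logits are inner products of suitable queries with the keys $(1,j,\dots,j^{2kM})$. By linear independence, the queries and keys are linear functions of the embeddings. ∎

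*Lower bound in Theorem 1(c).* For $\rho=0$, apply the upper bound to $-u$. Otherwise, let $e$ be the incoming state of a root that has attended only to itself. For $0<r<\min(\rho,1)$, Lemma 4(i) supplies

$$z=r\big(\sqrt{1-r^2}\,u-re\big),$$

and then $\langle u,\nu(e+z)\rangle=r+o(1)$. If $\rho>1$, take $z=-e+\delta u$ with $0<\delta<\rho-1$. ∎

### 3.6 The role of sequence length

We now bound the length by $n=n(d)$ and make no assumption on $\rho_d$.

**Theorem 2.** *Let*

$$Q=\frac{\min(n,H^{L-1})\log d}{d_v}.$$

*(a) If $Q\to0$, then w.h.p. the word nearest to $y_i^L$ is $x_{t_i}$ in every configuration of length at most $n$.*

*(b) If $Q\to\infty$ and $\varepsilon>0$ is fixed, then w.h.p. every two words have embeddings within $\varepsilon$ in some sentence of length at most $n$, for some query and key matrices.*

*Proof.* For (a), pass to subsequences on which either $\rho_d\to0$ or $n\log d=o(d_v)$. The first case is Theorem 1(a). In the second, Appendix C shows that all $L$ layers are quiet, so (2) applies.

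For (b), take $N'=\lceil\sqrt{d_v}\rceil$, $G_1=H$ and $G_2=\dots=G_L=G$. Choose $G$ so that the expression defining $\tilde\rho$ lies in $[2,C]$. Then $G^{L-1}\asymp d_v/\log d$, so $G\to\infty$. Such a choice is possible because $H^{L-1}\gg d_v/\log d$. Pass to a subsequence on which that expression converges, and repeat the proof of Theorem 1(b). After equal leaves are merged, the sentence has length

$$O(N'+G^{L-1})=O(d_v/\log d)=o(n).\qquad∎$$

## 4 Attention Identifiability

The null space found by Brunner et al. (2020) grows with the sentence. Its dimension alone does not say how far a probability vector can move within it. We show that this is controlled by $\rho$.

**Theorem 3.** *Suppose $\rho_d\to\rho\in[0,\infty)$. W.h.p. the following hold for the heads of layer $L$.*

*(a) In any configuration, suppose two attention rows $a,a'$ give the same head output. Then $|a_j-a'_j|\le C\rho+o(1)$ at every position $j$ whose word occurs once.*

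*(b) If $\rho>\alpha$, every word has a configuration in which it occurs once and the following holds in each head. Attending only to that word gives the same output as some row that assigns it weight zero.*

*Proof.* For (a), put $\Delta=\sum_j(a_j-a'_j)e_j^{L-1}$. This vector lies in the kernel of $V_h$ and in $\operatorname{conv}R_{L-1}-\operatorname{conv}R_{L-1}$. By (G4c) with $t=\log d$, and by (3),

$$|\Delta|\le C\,\frac{w(R_{L-1})+\log d}{\sqrt{d_v}}\le C\rho+o(1).$$

On the other hand, (2) and $\sum_i|a_i-a'_i|\le2$ give $\langle x_{t_j},\Delta\rangle=\lambda_j(a_j-a'_j)+o(1)$, with $\lambda_j\ge c$.

For (b), let the word attend only to itself before layer $L$, and call its state $e$. W.h.p., $|\alpha V_he|=(\alpha+o(1))/\sqrt H$ for all words and heads. By Lemma 3, this vector lies in $\operatorname{conv}(\alpha V_hS)$ for a unit that does not use the word. Include a copy of that unit for every leaf assignment. ∎

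When $\rho=0$, the ambiguity in each of these weights therefore vanishes, however large the null space is.

## 5 Attribution and the Cost of Mixing

Hidden Token Attribution (Brunner et al., 2020) assigns position $i$ the share

$$c_i=\frac{\|J_i\|_F}{\sum_j\|J_j\|_F},\qquad J_j=\frac{\partial y_i^L}{\partial e_j^0},$$

of its own embedding. We evaluate it at the root of the tree from Section 3.4, with $G_l=H$ and $k,M$ fixed. Attention in this tree does not depend on the input.

**Theorem 4.** *Suppose $\rho_d=O(1)$, and choose the words independently of the weights. W.h.p. the root is the largest single contributor to its own embedding, and*

$$c_{\rm root}\asymp H^{-L/2}\asymp\frac1{\rho_d}\sqrt{\frac{\log N}{d}},$$

*with constants that may depend on $k$ and $M$.*

*Proof.* A position $j$ at depth $i$ influences the root along one branch of the tree. Its Jacobian is a product of $O(L)$ factors, each of bounded operator norm. Let $X$ be a partial product, starting from the input, and suppose $\|X\|_F\to\infty$. The next factor is of one of three types.

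- *Passage through one head* is a constant multiple of $V_h$, followed by an isometry. As $V_h$ is independent of $X$, (G2) gives $\|V_hX\|_F\asymp H^{-1/2}\|X\|_F$.
- *A residual factor* is $I+\alpha OV$ or $I+\beta UDW/\sqrt m$. Here $V$ stacks the heads, and $D$ is a bounded diagonal matrix independent of $U$. In the new squared norm, the cross term is conditionally a centered Gaussian of variance $O(\|X\|_F^2/d)$. The norm therefore changes by at most a constant factor.
- *Normalization* projects out one direction, reducing $\|X\|_F^2$ by at most $\|X\|_{\rm op}^2=O(1)$. It also rescales by a factor bounded above and below, since for a fixed sentence each update is bounded and nearly orthogonal to the incoming state.

Each estimate fails with probability at most $e^{-cd_v}$, so all hold together. There are exactly $i$ factors of the first type, and $dH^{-L}\ge c\log N\to\infty$. Induction therefore gives $\|J_j\|_F\asymp\sqrt d\,H^{-i/2}$. There are $\Theta(H^i)$ positions at depth $i$. Summing over $i\le L$ proves the claim. ∎

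For $0<\rho<\rho_c$, the share of the root tends to zero, while Theorem 1 recovers its word in every context. For $\rho>\rho_c$, trees of the same form bring different words arbitrarily close. Along this family, the critical share thus has order $\sqrt{\log N/d}$. We do not claim that the share alone decides identifiability for every attention pattern.

## 6 Related Work

The questions studied here are due to Brunner et al. (2020), and belong to the debate on attention as explanation (Jain & Wallace, 2019; Wiegreffe & Pinter, 2019). Bhardwaj et al. (2021) add a rank constraint on the logits to the null-space argument. Naim & Asher (2024) modify effective attention to obtain probability vectors. Theorem 3 instead bounds the size of the ambiguity, uniformly in the length. Henry et al. (2025) and Konda (2026) study a different problem, the recovery of parameters from the input–output function.

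The closest results on token recovery are the almost sure injectivity theorems of Nikolaou et al. (2025) and von Strauss (2025). They cover a broader class of weights than ours but prove no quantitative separation; von Strauss estimates margins empirically. Theorem 1 determines when a constant margin between words holds in all contexts. Our exact collisions use attention tuned to the other weights, so they do not contradict injectivity. Bhargava et al. (2023) bound the outputs of one attention layer that prompting can reach. Jiang & Haghtalab (2025) prove surjectivity results for continuous inputs, while Mishra et al. (2026) show that steered activations almost surely have no exact preimage among prompts. Theorem 1(c) gives the best attainable cosine for discrete words and arbitrary attention.

The map $f$ is the correlation map of Poole et al. (2016). Its Transformer analogues describe typical inputs (Noci et al., 2022; Giorlandino & Goldt, 2025). Exponentially many paths through the heads appear in Dong et al. (2021), and width of order $H^L$ appears in the universality theorem of Liu et al. (2026). Giryes et al. (2016) and Dirksen et al. (2022) use Gaussian width to study random feed-forward networks. We apply that approach to the set of all reachable embeddings. The last step of Lemma 3 is the Dvoretzky–Milman theorem.

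## 7 Conclusion

We found the exact point at which tokens cease to be identifiable in all contexts. It is set by the competition between $H^L\log N$ and the width $d$. The same quantity controls the ambiguity of attention weights and the extent to which context can overwrite an embedding. For the extremal attention patterns, the transition occurs only when a token's own attribution share is already vanishingly small.

The results are asymptotic at fixed depth. They assume random value, output and feed-forward weights, and they do not model additive position embeddings. The collisions are worst-case, and the query and key matrices that realize them may be large. We therefore make no claim about error rates on natural text. Whether training moves Transformers towards this threshold is an open question.

## A Background on Gaussian Width

### A.1 Classical facts

Width is additive under Minkowski sums. It is unchanged by translations, rotations and passage to the convex hull. For (G1) see Chatterjee (2005), for (G2)–(G4) see Vershynin (2018), and for (G5) see Talagrand (2014).

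**(G1) Sudakov–Fernique.** If Gaussian processes $X,Y$ have equal means and $\operatorname{Var}(X_s-X_t)\le\operatorname{Var}(Y_s-Y_t)$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$. In particular, $w(F(T))\le\operatorname{Lip}(F)\,w(T)$.

**(G2) Concentration.** A $\kappa$-Lipschitz function of a standard Gaussian vector has variance at most $\kappa^2$. Each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/2\kappa^2}$. The expected maximum of $M$ such functions exceeds their largest mean by at most $\kappa\sqrt{2\log M}$.

**(G3) Sudakov.** A set $T$ has an $\varepsilon$-net of size at most $\exp(Cw(T)^2/\varepsilon^2)$.

**(G4) Gaussian matrices.** Let $\Gamma$ be a $k\times d$ standard Gaussian matrix.

- (a) $\mathbb E\sup_{x\in T}|\Gamma x|\le w(T)+\sqrt k\operatorname{rad}T$.
- (b) $\mathbb E\sup_{|v|=1}\big|\sup_{x\in T}\langle v,\Gamma x\rangle-w(T)\big|\le C\sqrt k\operatorname{rad}T$.
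- (c) For $t\ge1$, with probability at least $1-2e^{-t^2}$, we have $\sup_{x\in T}\big||\Gamma x|-\sqrt k|x|\big|\le C(w(T)+t\operatorname{rad}T)$.

**(G5) Majorizing measures.** A set $T$ has partitions $\mathcal A_j$, $j\ge0$, with $|\mathcal A_j|\le2^{2^j}$ and

$$\sum_j2^{j/2}\operatorname{diam}A_j(x)\le Cw(T)\quad\text{for every }x\in T.$$

Here $A_j(x)$ is the cell of $\mathcal A_j$ containing $x$.

### A.2 Estimates at fixed points

With probability $1-e^{-cd}$, we have $\|U\|_{\rm op}\le C$ and $\|W\|_{\rm op}\le C\sqrt m$, so $\Psi$ is $C$-Lipschitz. Let $V$ stack the value matrices of a layer. For fixed unit vectors $x,y,p$ and fixed $\varepsilon>0$, the following hold with probability $1-e^{-c(\varepsilon)d}$.

**(P1)** $\big||OVx|-1\big|\le\varepsilon$ and $|\langle p,OVx\rangle|\le\varepsilon$.

**(P2)** $\big||\Psi x|-\tau\big|\le\varepsilon$ and $|\langle p,\Psi x-x\rangle|\le\varepsilon$.

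**(P3)** $\big||\Psi x-\Psi y|^2-2\tau^2(1-f(\langle x,y\rangle))\big|\le\varepsilon|x-y|^2$.

The first holds because $OVx\sim\mathcal N(0,I/d)$. For (P3), the coordinates of $v=\phi(Wx)-\phi(Wy)$ are independent, with subgaussian norm $O(|x-y|)$. Bernstein's inequality places $|v|^2/m$ within $\varepsilon|x-y|^2$ of its mean. Given $W$, the vector $Uv$ is $\mathcal N(0,|v|^2I/d)$, and (P3) follows after adjusting $\varepsilon$. The same argument with $v=\phi(Wx)$ gives (P2).

## B The Feed-Forward Sublayer: Proof of Lemma 2

Put $\kappa^2=\mathbb E\phi'(\xi)^2$ and $\sigma^2=1+\beta^2\kappa^2=\tau^2\chi$, and fix $\varepsilon>0$. We cover $T$ by small cells. Within a cell we linearize $\Psi$, and between cells we use (P3).

### B.1 Choice of cells

Take the partitions from (G5), and consider the levels $j$ with

$$\bar w^2\log^2d\le2^j\le d/\log d .$$

There are at least $c\log d$ such levels. Hence every point lies in a cell $A$, at one of these levels, with

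$$2^{j/2}\operatorname{diam}A\le\eta\bar w,\qquad\eta=C/\log d .$$

Keep all such cells. They cover $T$, they number $e^{o(d)}$, and their diameters are at most $1/\log d$. Choose a point $x_A$ in each.

Let $F$ be any $C$-Lipschitz map. The variable $\sup_{x\in A}\langle g,F(x)-F(x_A)\rangle$ has mean $w(F(A))$. By (G2), it deviates from this mean by more than $Ct\eta\bar w$ with probability at most $2\exp(-t^22^{j-1})$. For $t\ge2$, the sum of these probabilities over all cells is at most $Ce^{-t^2/4}$. Therefore

$$w(F(T))=\mathbb E\max_A\big[\langle g,F(x_A)\rangle+w(F(A))\big]+o(\bar w). \tag{12}$$

### B.2 Width within a cell

We show that w.h.p., for all cells,

$$w(\Psi(A))\le\sigma w(A)+C\varepsilon\bar w. \tag{13}$$

Write $x=x_A+s$, $a=Wx_A$ and $D=\operatorname{diag}\phi'(a)$. Then

$$\Psi(x)-\Psi(x_A)=\Big(I+\frac{\beta UDW}{\sqrt m}\Big)s+\frac{\beta U\psi(Ws)}{\sqrt m},$$

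where $\psi_i(v)=\phi(a_i+v)-\phi(a_i)-\phi'(a_i)v$. Note that $|\psi_i'(v)|\le C\min(|v|,1)$. We bound the widths of the two terms separately.

*The remainder.* Let $\operatorname{clip}$ truncate each coordinate to $[-\varepsilon,\varepsilon]$. The map $s\mapsto\beta U\psi(\operatorname{clip}Ws)/\sqrt m$ is $C\varepsilon$-Lipschitz, so it contributes at most $C\varepsilon\bar w$.

All the differences $s$, over all cells, lie in one set of width at most $2\bar w$ and radius at most $1/\log d$. Let $W_I$ consist of the rows of $W$ indexed by $I$. By (G4a), (G2) and a union bound over nonempty $I\subseteq[m]$, w.h.p.

$$|W_Is|\le2\bar w+\frac{3\sqrt{|I|\log m}}{\log d}\le2\bar w+\frac\varepsilon2\sqrt{|I|}\quad\text{for all }I,s .$$

Take $I=\{i:|(Ws)_i|>\varepsilon\}$. Then $\varepsilon\sqrt{|I|}\le|W_Is|$, so $|W_Is|\le4\bar w$. It follows that

$$\|\psi(Ws)-\psi(\operatorname{clip}Ws)\|_1\le C|W_Is|^2/\varepsilon\le C\bar w^2/\varepsilon .$$

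The columns of $U$ have bounded norm. This part of the remainder therefore has width at most $C\bar w^2\sqrt{\log m}/(\varepsilon\sqrt m)=o(\bar w)$.

*The linear term.* Let $a'$ be an independent standard Gaussian vector, and put $W'=W+(a'-a)x_A^\top$. This is a standard Gaussian matrix independent of $a$. Replacing $W$ by $W'$ changes the linear map by a rank-one map of bounded norm. It therefore changes the width by $O(1)$.

W.h.p., all columns of $U$ have norm $1+o(1)$. By Hoeffding's inequality, also $m^{-1}\sum_i\phi'(a_i)^2=\kappa^2+o(1)$ for all cells. For one cell, condition on such $U$ and $a$, and set $\zeta=|DU^\top g|/\sqrt m$. Then $\mathbb E\zeta^2=\kappa^2+o(1)$ and $\operatorname{Var}\zeta=O(1/m)$. Averaged over $W'$, the width of the linear term is

$$\mathbb E\sup_s\langle g+\beta\zeta g',s\rangle\le\big(\sigma+\beta\,\mathbb E|\zeta-\kappa|\big)w(A)=(\sigma+o(1))w(A),$$

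where $g'$ is an independent standard Gaussian vector. As a function of $W'$, that width is $O(m^{-1/2})$-Lipschitz. It exceeds its mean by more than one with probability at most $e^{-cd}$. A union bound over the cells proves (13).

### B.3 Combining the cells

By (P3) and $1-f(q)\le\chi(1-q)$, w.h.p. all pairs of cells satisfy

$$|\Psi x_A-\Psi x_{A'}|\le(\sigma+\varepsilon)|x_A-x_{A'}| .$$

Apply (12) with $F=\Psi$, then (13), then (G1) with means $(\sigma+\varepsilon)w(A)$. This gives

$$w(\Psi(T))\le(\sigma+\varepsilon)\,\mathbb E\max_A\big[\langle g,x_A\rangle+w(A)\big]+C\varepsilon\bar w .$$

By (12) with $F$ the identity, the expectation is $w(T)+o(\bar w)$. Since $\varepsilon$ was arbitrary, Lemma 2 follows. ∎

## C Short Sentences

Assume $n\log d=o(d_v)$. We prove that all layers are quiet. By padding with positions that receive no attention from the others, we may take the length to be exactly $n$.

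The positions now share one limited context, so we measure their width jointly. For a set $\mathcal E$ of $n$-tuples of vectors, define

$$\Omega(\mathcal E)=\sup_{\theta\in\mathbb R^n,\ |\theta|\le1}\mathbb E\sup_{(e_j)\in\mathcal E}\sum_j\theta_j\langle g_j,e_j\rangle,$$

where the $g_j$ are independent standard Gaussian vectors. Let $\mathcal E_l$ and $\mathcal Z_l$ be the sets of possible tuples $(e_j^l)$ and $(z_j^l)$. By symmetry of the positions, $w(R_l)\le\Omega(\mathcal E_l)$. Also $\Omega(\mathcal E_0)\le\sqrt{2n\log N}$. Fix a layer $l$ and write $\Omega=\Omega(\mathcal E_{l-1})$.

### C.1 The reach

The quantity $\langle p,z\rangle$ is linear in the attention of layer $l$. It is therefore maximized when each head selects one position. For each of the $n^H$ selections, it has the form

$$\frac\alpha{\sqrt d}\sum_i\theta_i\langle g_i,e_i\rangle,\qquad|\theta|=1 .$$

By (G2),

$$r_l\le\alpha\big(\Omega+\sqrt{2H\log n}\big)/\sqrt d. \tag{14}$$

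### C.2 The joint width of the updates

Fix a unit vector $\theta$ and condition on the $g_j$. Let $g_{jh}$ be the $h$-th block of $O^\top g_j$, and put

$$\lambda=\max_h\big\|[g_{1h},\dots,g_{nh}]\big\|_{\rm op}\big/\sqrt{d_v}.$$

Since $n\le d_v$ and $\log H\le d_v$, we have $\mathbb E\lambda\le C$.

Again it suffices to consider selections, now maps $\pi:[n]\times[H]\to[n]$. For fixed $\pi$,

$$\sum_j\theta_j\langle g_j,z_j\rangle=\alpha\sum_i\langle\xi_i,e_i\rangle,\qquad\xi_i=\sum_hV_h^\top\sum_{j:\,\pi(j,h)=i}\theta_jg_{jh}.$$

For each head, the inner sums run over disjoint sets. Hence the covariance of the Gaussian vector $(\xi_i)$ is at most $\lambda^2\operatorname{diag}(\tilde\theta_i^2)\otimes I$, where

$$\tilde\theta_i^2=\frac1H\sum_h\sum_{j:\,\pi(j,h)=i}\theta_j^2,\qquad|\tilde\theta|=1 .$$

By (G1), the supremum over $\mathcal E_{l-1}$ has mean at most $\alpha\lambda\Omega$. It is also an $\alpha\lambda$-Lipschitz function of standard Gaussians. Maximizing over the $n^{nH}$ selections and averaging over the $g_j$ gives

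$$\mathbb E_V\Phi(\theta)\le C\big(\Omega+\sqrt{nH\log n}\big),\qquad\Phi(\theta)=\mathbb E_g\sup_{\mathcal Z_l}\sum_j\theta_j\langle g_j,z_j\rangle .$$

The function $\Phi$ is a seminorm. Its maximum on the sphere is thus at most twice its maximum on a $1/2$-net with at most $5^n$ points. For fixed $\theta$, changing the value matrices changes $\Phi(\theta)$ by at most $\alpha\sqrt n\sum_h\|\Delta V_h\|_F$. Its Lipschitz constant in the entries of the $\sqrt d\,V_h$ is therefore at most $\alpha\sqrt{nH/d}\le\alpha$. By (G2),

$$\mathbb E\,\Omega(\mathcal Z_l)\le C\big(\Omega+\sqrt{nH\log d}\big). \tag{15}$$

### C.3 Induction over layers

By assumption, $nH\log d=o(d)$, so $\Omega(\mathcal E_0)=o(\sqrt d)$. Suppose $\Omega(\mathcal E_{l-1})=o(\sqrt d)$. Then layer $l$ is quiet by (14). By (15) and Markov's inequality, $\Omega(\mathcal Z_l)=o(\sqrt d)$ w.h.p. Lemma 1 shows that $\nu\Psi\nu$ is $C$-Lipschitz on the possible vectors $e_i^{l-1}+z_i^l$. Applying (G1) for each $\theta$ gives

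$$\Omega(\mathcal E_l)\le C\big(\Omega(\mathcal E_{l-1})+\Omega(\mathcal Z_l)\big)=o(\sqrt d).$$

All $L$ layers are therefore quiet, which completes the proof of Theorem 2(a). ∎
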